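# Sharp Permutation Recovery Under Unknown Scalar Affine Transformation and Arbitrary Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matching two sets of $n$ noisy vectors in $\mathbb R^d$ whose means agree up to a permutation, a positive scaling and a translation, all unknown. Each feature has its own unknown noise level. Galstyan, Karagulyan and Minasyan (2026) proved exact recovery at separation $\sqrt{\rho_\sigma}\vee(d\log n)^{1/4}\vee\sqrt{\log n}$, where $\rho_\sigma$ is the largest ratio of noise variances. They left the optimal dependence on $\rho_\sigma$ open.

We show that the minimax rate does not depend on $\rho_\sigma$, for any sample size and dimension. When $d\gg\log n$, we also determine the constant: the minimax separation is $(1+o(1))(4d\log n)^{1/4}$. This is the same as for a known transformation and known, equal noise levels. The threshold is attained by appending to each vector its distance to its nearest neighbor and solving one linear assignment problem. Without the extra coordinate, the same assignment attains the optimal rate but provably misses the constant.

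## 1 Introduction

Measurements of the same objects taken by two instruments often differ in origin and unit, and their accuracy can vary greatly from one object to another. We ask how much these effects add to the difficulty of matching the measurements.

We use the model of Galstyan, Karagulyan and Minasyan (2026), hereafter GKM. For $n\ge2$, one observes
$$X_i=\theta_i+\sigma_i\xi_i,\qquad X_i^\#=\theta_i^\#+\sigma_i^\#\xi_i^\#,\qquad i\in[n],\tag{1}$$
where the $\xi_i,\xi_i^\#$ are independent standard Gaussian vectors in $\mathbb R^d$ and the noise levels are positive. For some $\pi^*\in\mathfrak S_n$, $\tau^*>0$ and $\beta^*\in\mathbb R^d$,
$$\theta_i=\tau^*\theta^\#_{\pi^*(i)}+\beta^*,\qquad \sigma_i=\tau^*\sigma^\#_{\pi^*(i)},\qquad i\in[n].\tag{2}$$
All parameters are unknown, and the target is $\pi^*$. The separation distance and the noise ratio are
$$\kappa(\boldsymbol X)=\min_{i\ne j}\frac{\|\theta_i-\theta_j\|}{(\sigma_i^2+\sigma_j^2)^{1/2}},\qquad \rho_\sigma=\max_{i,j}\frac{\sigma_i^2}{\sigma_j^2}.$$

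**Known affine transformation.** For known $\tau^*$ and $\beta^*$, Collier and Dalalyan (2016, Theorem 3) proved that the Least Sum of Logarithms (LSL) estimator recovers $\pi^*$ with probability at least $1-\delta$ when
$$\kappa(\boldsymbol X)>4\max\big\{(d\log(4n^2/\delta))^{1/4},\ (2\log(8n^2/\delta))^{1/2}\big\}.\tag{3}$$
They also showed that the dependence on $n$ and $d$ is optimal up to a constant factor.

**Unknown affine transformation.** GKM standardize both samples and then apply LSL. Let $\kappa(\boldsymbol Z)$ be the separation of the centered vectors $Z_i=X_i-\bar X_n$, obtained by replacing $\sigma_i^2$ with $s_i^2=\frac{n-2}{n}\sigma_i^2+n^{-2}\|\boldsymbol\sigma\|^2$. Their Theorem 2 gives exact recovery with probability at least $1-4\delta$ if
$$\kappa(\boldsymbol Z)\ge5(d\log(12n^3/\delta))^{1/4}+17\sqrt{\log(24n^3/\delta)}+52\sqrt{\rho_\sigma\log(4/\delta)}.\tag{4}$$
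It assumes $n\ge d\vee8$ and $\delta\ge4\exp(-d\|\boldsymbol\sigma\|^2/(1024\sigma_{\max}^2))$. Their experiments indicate that their procedure needs the last term of (4), and they ask whether every procedure does.

**Estimation procedures.** We do not estimate $\tau^*$ or $\beta^*$. Our first estimator is the classical Least Sum of Squares (LSS),
$$\hat\pi^{\rm LSS}\in\arg\max_{\pi\in\mathfrak S_n}\sum_{i=1}^n\langle X_i,X^\#_{\pi(i)}\rangle .$$
The second, which we call *lifted LSS*, also uses the nearest-neighbor distances within each sample,
$$r_i=\min_{k\ne i}\|X_i-X_k\|,\qquad r_i^\#=\min_{k\ne i}\|X^\#_i-X^\#_k\|.$$
It is defined by
$$\hat\pi^{\rm lift}\in\arg\max_{\pi\in\mathfrak S_n}\sum_{i=1}^n\Big(\langle X_i,X^\#_{\pi(i)}\rangle+r_i\,r^\#_{\pi(i)}\Big).$$
Neither has a tuning parameter, and the Hungarian algorithm computes both in $O(n^2d+n^3)$ operations. Replacing every $X_j^\#$ by $aX^\#_j+b$ with $a>0$ multiplies either objective by $a$ and adds a constant. Both estimators are therefore invariant under the unknown transformation.

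Our contributions are the following.

**1.** LSS attains the minimax rate for arbitrary noise levels (Theorem 1). This removes the term in $\rho_\sigma$ from (4), together with all the side conditions, and answers the question of GKM.

**2.** Our main result, Theorem 2, shows that lifted LSS succeeds at separation $(2d\log(n^2/\delta))^{1/4}$, up to terms of lower order in high dimension. Theorem 3 shows that this leading constant is optimal, and Proposition 1 shows that LSS does not reach it.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ for its permutations, and $\bar\Phi$ for the standard Gaussian tail function. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The symbols $\gtrsim$ and $\asymp$ hide absolute constants. For $\delta\in(0,1)$ we set
$$L=\log(12n^2/\delta),$$
so that $L>3$.

## 2 Related Work

Collier and Dalalyan (2016) introduced the minimax theory of feature matching, and Galstyan et al. (2022) extended it to outliers. The former paper analyzes LSS only for equal noise levels. Its Section 4.2 proves that greedy matching can need separation of order $\sqrt d$ under unequal noise, and states without proof that a similar conclusion holds for LSS. Theorem 1 shows that it does not. GKM note, when discussing equal noise levels, that LSS can be computed without knowing $\tau^*$, but they give no guarantee for it.

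Sharp thresholds are known for i.i.d. Gaussian features with a common noise level (Dai et al., 2019; Kunisky and Niles-Weed, 2022). Our sharp lower bound adapts the second-moment argument over transpositions of Dai et al. For fixed $\delta$ it is essentially their converse. The new part is the matching upper bound, which holds uniformly over deterministic features, noise levels and transformations.

Several of the ideas we use have precedents. Slawski and Sen (2024) use cyclical monotonicity to recover a permutation by linear assignment without knowing the underlying map. Landa et al. (2021) observe that heteroscedastic noise biases squared distances by row and column terms, which doubly stochastic normalization removes. Li et al. (2025) use the same invariance for linear assignment and estimate noise magnitudes from distances to near neighbors. Hur and Khoo (2023) use within-sample distances as descriptors for matching.

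## 3 Main theoretical results

All statements concern the model (1)–(2). The proofs are in Appendix A.

### 3.1 Performance analysis of the least sum of squares

**Theorem 1 (Recovery for arbitrary noise levels).** *Let $n\ge2$, $d\ge1$ and $\delta\in(0,1)$. If*
$$\kappa(\boldsymbol X)\ge(3dL)^{1/4}+4\sqrt L,$$
*then $\mathbf P(\hat\pi^{\rm LSS}=\pi^*)\ge1-\delta$.*

Since $s_i\ge(1-1/n)\sigma_i$, we have $\kappa(\boldsymbol X)\ge(1-1/n)\kappa(\boldsymbol Z)$. Thus the hypothesis of Theorem 1 holds whenever that of GKM does. Using $\kappa(\boldsymbol X)$ is a further gain. Indeed, $s_i\ge\sigma_{\max}/n$ for all $i$, so one distant and very noisy feature can make $\kappa(\boldsymbol Z)$ arbitrarily small without changing $\kappa(\boldsymbol X)$.

### 3.2 Exact permutation recovery at the sharp threshold

**Theorem 2 (Sharp recovery).** *Let $n\ge2$, $d\ge1$ and $\delta\in(0,1)$. If*
$$\kappa(\boldsymbol X)\ge(2dL)^{1/4}+22\sqrt L,$$
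*then $\mathbf P(\hat\pi^{\rm lift}=\pi^*)\ge1-\delta$.*

The second term is negligible when $d\gg L$, and we have not optimized its constant. Even for a known transformation, the theorem lowers the leading constant of (3) from $4$ to $2^{1/4}$.

**Lower bounds.** For $\rho\in[1,\infty]$, define the minimax risk and the minimax separation by
$$R_\rho(\kappa)=\inf_{\hat\pi}\ \sup_{\kappa(\boldsymbol X)\ge\kappa,\ \rho_\sigma\le\rho}\mathbf P(\hat\pi\ne\pi^*),\qquad \kappa^*_\rho=\inf\{\kappa>0:R_\rho(\kappa)\le\delta\}.$$
The supremum runs over all parameters of (1)–(2) that meet the two constraints.

**Theorem 3 (Minimax separation).** *Let $\delta\in(0,1/4]$. The following hold uniformly in $\rho\in[1,\infty]$.*

*(a) For all $n\ge2$ and $d\ge1$, $\ \kappa^*_\rho\asymp(dL)^{1/4}\vee\sqrt L$.*

*(b) Along any sequence of triples $(n,d,\delta)$ with $L\to\infty$ and $d/L\to\infty$,*
$$\kappa^*_\rho=(1+o(1))\big(2d\log(n^2/\delta)\big)^{1/4}.$$

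*(c) Let $n\to\infty$ and $d/\log n\to\infty$, and fix $c>0$. Then $R_\rho\big((c\,d\log n)^{1/4}\big)$ tends to $0$ if $c>4$ and to $1$ if $c<4$.*

*The lower bounds hold even if it is known that $\tau^*=1$, $\beta^*=0$ and all $\sigma_i=1$.*

For equal noise levels, $\kappa(\boldsymbol Z)\ge\kappa(\boldsymbol X)$. Together with the inequality following Theorem 1, this shows that Theorem 3 also holds when separation is measured by $\kappa(\boldsymbol Z)$, provided $n\to\infty$ in (b).

**Cost of omitting the lift.** The gap between Theorems 1 and 2 cannot be closed by a better analysis of LSS.

**Proposition 1.** *Let $n\to\infty$ and $d\ge n$, and fix $0<c<2(1+1/\sqrt5)^2\approx4.19$. There are configurations with $\rho_\sigma=3$ and $\kappa(\boldsymbol X)^4=c\,d\log n$ for which $\mathbf P(\hat\pi^{\rm LSS}=\pi^*)\to0$.*

## 4 Motivation and Discussion

**Why the noise ratio disappears.** Take $\tau^*=1$, $\beta^*=0$ and $\pi^*=\mathrm{id}$. The expectation of $\sum_i\|X_i-X^\#_{\pi(i)}\|^2$ is $\sum_i\|\theta_i-\theta_{\pi(i)}\|^2+2d\|\boldsymbol\sigma\|^2$, so the bias is the same for every $\pi$. When $\pi$ is compared with the identity, only the noise of the displaced points matters. A point with a large noise level is, by the definition of $\kappa(\boldsymbol X)$, correspondingly far from all others. Each point thus supplies enough signal to offset its own noise.

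**Why the lift helps.** In Proposition 1, LSS is misled by cycles that mix different noise levels. In high dimension, the nearest-neighbor distance distinguishes nearby features with different noise levels, and so penalizes such cycles. There is one exception: a point and its own nearest neighbor can have the same nearest-neighbor distance whatever their noise levels. However, each point determines its exceptional partner, so these pairs add only a constant factor to a union bound over paths. We carry out that union bound on the level sets of the noise variance along each cycle.

**Beyond scalar transformations.** Suppose that (2) is replaced by $\mathsf TX^\#_{\pi^*(i)}+\beta^*\sim\mathcal N(\theta_i,\sigma_i^2I_d)$, where $\mathsf T$ is an unknown symmetric positive definite matrix with condition number $\chi$. Then Theorem 1 holds with its threshold multiplied by $\sqrt\chi$; see Appendix A.1. We do not claim that this factor is optimal.

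## 5 Conclusion

An unknown scaling, an unknown translation and arbitrary unknown noise levels leave the minimax separation rate unchanged. In high dimension they leave its leading constant unchanged as well, and one linear assignment attains it. For $d=O(L)$ we determine the separation only up to an absolute constant. The exact constant in that regime remains open.

## A Postponed proofs from Section 3

We use two standard tail bounds. By Laurent and Massart (2000, Lemma 1), for $x>0$,
$$\mathbf P(\chi^2_d\le d-2\sqrt{dx})\le e^{-x},\qquad\mathbf P(\chi_d^2\ge d+2\sqrt{dx}+2x)\le e^{-x}.\tag{5}$$
The second is the following lemma. All lemmas are proved in Appendix B.

**Lemma 1.** *For independent standard Gaussian vectors $g,g'$, a fixed matrix $H$ and $x>0$,*
$$\mathbf P\big(g^\top Hg'>\|H\|_F\sqrt{2x}+\|H\|_{\rm op}\,x\big)\le e^{-x}.$$

By invariance and relabeling, when analyzing the two estimators we may take $\pi^*=\mathrm{id}$ and replace the second sample by $Y_i=\theta_i+\sigma_i\xi_i'$. Here the $\xi_i'$ are independent standard Gaussian vectors, independent of the $\xi_i$. Put
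$$D_{ij}=\|\theta_i-\theta_j\|,\quad v_{ij}=\sigma_i^2+\sigma_j^2,\quad G_{ij}=\langle\xi_i,\xi_j'\rangle,\quad N_{ij}=\langle\sigma_i\xi_i-\sigma_j\xi_j',\theta_i-\theta_j\rangle.$$
For any fixed $n\times n$ matrix $M$, Lemma 1 with $H=M\otimes I_d$ gives
$$\mathbf P\Big(\sum_{i,j}M_{ij}G_{ij}>\|M\|_F\sqrt{2dx}+\|M\|_{\rm op}\,x\Big)\le e^{-x}.\tag{6}$$
Also, $N_{ij}\sim\mathcal N(0,v_{ij}D_{ij}^2)$. So with probability at least $1-n^2e^{-L}=1-\delta/12$,
$$N_{ij}\ge-D_{ij}\sqrt{2Lv_{ij}}\qquad\text{for all }i\ne j.\tag{7}$$

A *cycle* $C$ is a sequence of $k\ge2$ distinct indices $i_1,\dots,i_k$, with edges $(i_1,i_2),\dots,(i_k,i_1)$. We write $\sum_C$ for a sum over its edges $(i,j)$. Each vertex occurs once as $i$ and once as $j$. Expanding the inner products and reindexing therefore gives
$$\Gamma(C):=\sum_C\langle X_i,Y_i-Y_j\rangle=\sum_C\Big(\tfrac12D_{ij}^2+N_{ij}\Big)-Q(C),\tag{8}$$
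where
$$Q(C)=\sum_C\big(\sigma_i\sigma_jG_{ij}-\sigma_i^2G_{ii}\big).$$
Every permutation is a product of disjoint cycles. Hence the identity is the unique LSS maximizer if and only if $\Gamma(C)>0$ for all $C$. The same holds for lifted LSS with
$$\Gamma^{\rm lift}(C)=\Gamma(C)+\sum_Cr_i(r_i'-r_j'),\qquad r_i'=\min_{k\ne i}\|Y_i-Y_k\|.$$

### A.1 Proof of Theorem 1

We have $Q(C)=\sum_CB_{ij}$ with
$$B_{ij}=\sigma_i\sigma_jG_{ij}-\tfrac12\sigma_i^2G_{ii}-\tfrac12\sigma_j^2G_{jj}.$$
The coefficient matrix of $B_{ij}$ satisfies $\|M\|_{\rm op}^2\le\|M\|_F^2=\frac14v_{ij}^2+\frac12\sigma_i^2\sigma_j^2\le\frac38v_{ij}^2$. By (6), with probability at least $1-\delta/12$,
$$B_{ij}\le\tfrac12v_{ij}\big(\sqrt{3dL}+2L\big)\qquad\text{for all }i\ne j.$$
On this event and (7), the identity (8) yields
$$\Gamma(C)\ge\sum_C\frac{v_{ij}}2\bigg[\Big(\frac{D_{ij}}{\sqrt{v_{ij}}}-\sqrt{2L}\Big)^2-\sqrt{3dL}-4L\bigg].$$
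By hypothesis, $D_{ij}/\sqrt{v_{ij}}-\sqrt{2L}>(3dL)^{1/4}+2\sqrt L$, so every summand is positive. ∎

For the extension in Section 4, let $\mathsf S=\mathsf T^{-1}/\|\mathsf T^{-1}\|_{\rm op}$. Then LSS maximizes $\sum_i\langle X_i,\mathsf SY_{\pi(i)}\rangle$, and (8) holds with all quantities defined through the inner product $\langle x,\mathsf Sy\rangle$. The bound (6) persists, by Lemma 1 with $H=M\otimes\mathsf S$. So does (7), because $\mathsf S^2\preceq\mathsf S$. Each $D_{ij}$ shrinks by a factor of at most $\sqrt\chi$, and the same proof applies.

### A.2 Proof of Theorem 2

Write $\kappa=\kappa(\boldsymbol X)$, $\eta=2\sqrt L/\kappa<1$ and $A=\sqrt{2dL}+L$. Define the deterministic quantities
$$m_{ij}=(D_{ij}^2+dv_{ij})^{1/2},\qquad\bar r_i=\min_{k\ne i}m_{ik},\qquad h_{ij}=|\bar r_i-\bar r_j|.$$
For each $i$, fix an index $\nu(i)\ne i$ with $m_{i\nu(i)}=\bar r_i$. Call an unordered pair *exceptional* if it has the form $\{i,\nu(i)\}$ with $\sigma_{\nu(i)}<\sigma_i$, and *regular* otherwise. An edge has the type of the pair formed by its endpoints.

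The next three lemmas control the noise in the extra coordinate, the signal in that coordinate, and the term $Q$.

**Lemma 2.** *With probability at least $1-\delta/6$, for all $i\ne j$,*
$$|r_i-\bar r_i|\vee|r_i'-\bar r_i|\le\eta D_{ij}.$$

**Lemma 3.** *Every regular pair $\{i,j\}$ satisfies*
$$A\,|\sigma_i^2-\sigma_j^2|\le3\eta D_{ij}(D_{ij}+h_{ij}).$$

**Lemma 4.** *With probability at least $1-3\delta/4$, every cycle $C$ satisfies*
$$Q(C)\le A\sum_C\sigma_i^2+A\sum_C|\sigma_i^2-\sigma_j^2|\,\mathbb 1\{(i,j)\text{ is regular}\}.$$

*Proof of Theorem 2.* The event (7) and the events of Lemmas 2 and 4 hold together with probability at least $1-\delta$. We work on their intersection and fix a cycle $C$.

Since $\sqrt{v_{ij}}\le D_{ij}/\kappa$, (7) gives $N_{ij}\ge-\eta D_{ij}^2$. Since $\sum_C\sigma_i^2=\frac12\sum_Cv_{ij}$, Lemmas 3 and 4 give
$$Q(C)\le\sum_C\Big(\frac{A}{2\kappa^2}D_{ij}^2+3\eta D_{ij}^2+3\eta D_{ij}h_{ij}\Big).$$
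By Lemma 2, $r_i-r_j'$ is within $2\eta D_{ij}$ of $\bar r_i-\bar r_j$, and $|r_i-r_i'|\le2\eta D_{ij}$. Hence
$$\sum_Cr_i(r_i'-r_j')=\frac12\sum_C\big[(r_i-r_j')^2-(r_i-r_i')^2\big]\ge\sum_C\Big(\tfrac12h_{ij}^2-2\eta D_{ij}h_{ij}-2\eta^2D_{ij}^2\Big).$$
Combining these bounds with (8) and using $\frac12h^2-5\eta Dh\ge-\frac{25}2\eta^2D^2$, we obtain
$$\Gamma^{\rm lift}(C)\ge\frac12\Big(1-\frac A{\kappa^2}-8\eta-29\eta^2\Big)\sum_CD_{ij}^2=\frac{(\kappa-8\sqrt L)^2-\sqrt{2dL}-181L}{2\kappa^2}\sum_CD_{ij}^2.$$
This is positive, because $\kappa-8\sqrt L\ge(2dL)^{1/4}+14\sqrt L$. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2, with $\delta=1/\log n$ for (c). For the lower bounds, take $\tau^*=1$, $\beta^*=0$ and all $\sigma_i=1$.

**Part (a).** Fix $\kappa>0$ and let $k=\lfloor n/2\rfloor$. For $l\in[k]$, place $\theta_{2l-1}$ and $\theta_{2l}$ at $c_l\pm\kappa\omega_l/\sqrt2$, where the $\omega_l$ are independent and uniform on the unit sphere. Fix the centers $c_l$, and the remaining point if $n$ is odd, far enough apart that $\kappa(\boldsymbol X)=\kappa$. Let $\pi^*$ swap each pair independently with probability $1/2$.

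The posterior factorizes over the pairs. Within one pair, the sums of the observations are independent of the differences and carry no information about the swap or about $\omega=\omega_l$. The differences in the two samples, divided by $\sqrt2$, are
$$u=\kappa\omega+g,\qquad u'=s\kappa\omega+g',$$
where $s=\pm1$ encodes the swap and $g,g'$ are independent standard Gaussian vectors.

The likelihood of $s$ is proportional to $\mathbf E_\omega\exp(\kappa\langle u+su',\omega\rangle)$, which increases with $\|u+su'\|$. The Bayes rule is thus the sign of $\langle u,u'\rangle$. Its error probability is
$$p=\mathbf E\,\bar\Phi\big(\kappa\langle u,\omega\rangle/\|u\|\big)\ge\mathbf E\,\bar\Phi(\kappa\sqrt B),\qquad B=\langle u,\omega\rangle^2/\|u\|^2.$$
The variable $\langle u,\omega\rangle^2$ is noncentral chi-squared, that is, $\chi^2_{1+2J}$ with $J\sim\mathrm{Poisson}(\kappa^2/2)$. The remainder of $\|u\|^2$ is an independent $\chi^2_{d-1}$. By concavity in $J$,
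$$\mathbf EB=\mathbf E\frac{1+2J}{d+2J}\le\frac{1+\kappa^2}{d+\kappa^2}.$$
The function $x\mapsto\bar\Phi(\kappa\sqrt x)$ is convex and decreasing, so Jensen's inequality gives
$$p\ge\bar\Phi(z),\qquad z=\kappa\sqrt{\frac{1+\kappa^2}{d+\kappa^2}}.$$

Suppose that $R_\rho(\kappa)\le\delta$. Then $1-(1-p)^k\le\delta$, so $p\le\delta$ and $kp\le-\log(1-\delta)\le2\delta$. Hence $\bar\Phi(z)\le\min(1/4,\,6\delta/n)$. This forces $z\ge2/3$ and, as $\bar\Phi(z)\gtrsim e^{-z^2}$, also $z\gtrsim\sqrt L$. Finally, $\kappa\ge z\ge2/3$ and $4\kappa^4\ge\kappa^2(1+\kappa^2)\ge dz^2$. Thus $\kappa\gtrsim\sqrt L\vee(dL)^{1/4}$.

**Parts (b) and (c).** Fix $\varepsilon\in(0,1)$ and let $\kappa^4=2(1-\varepsilon)dL$. Draw $\pi^*$ uniformly, and draw the $\theta_i$ independently from $\mathcal N(0,\gamma I_d)$ with $\gamma=\kappa^2/(d-2\sqrt{2dL})$. By (5) with $x=2L$, the prior probability that $\kappa(\boldsymbol X)<\kappa$ is at most $n^2e^{-2L}=o(\delta)$. So $R_\rho(\kappa)$ is at least the Bayes risk minus $o(\delta)$.

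Divide all observations by $\sqrt{1+\gamma}$ and write $Y_i=X^\#_{\pi^*(i)}$. Then
$$Y_i=\lambda X_i+\sqrt{1-\lambda^2}\,\zeta_i,\qquad\lambda=\frac\gamma{1+\gamma}=(1+o(1))\frac{\kappa^2}d\to0,$$
where the $X_i,\zeta_i$ are independent standard Gaussian vectors. The posterior of $\pi$ is proportional to $\exp\big(\frac\lambda{1-\lambda^2}\sum_i\langle X_i,X^\#_{\pi(i)}\rangle\big)$. The Bayes rule therefore errs whenever $\langle X_i-X_j,Y_i-Y_j\rangle<0$ for some pair, that is, whenever
$$W_{ij}:=-\frac{\langle X_i-X_j,\zeta_i-\zeta_j\rangle}{\sqrt2\,\|X_i-X_j\|}>\frac{\lambda\|X_i-X_j\|}{\sqrt{2(1-\lambda^2)}}.\tag{9}$$

By (5), with probability $1-o(1)$ we have $\|X_i-X_j\|^2=(2+o(1))d$ uniformly in $i\ne j$. Condition on such a sample $\boldsymbol X$. The right side of (9) is then eventually below $t=\sqrt{(2-\varepsilon)L}$. The variables $W_{ij}=W_{ji}$ are standard Gaussian, and those indexed by disjoint pairs are independent. For distinct $i,j,k$, the correlation of $W_{ij}$ and $W_{ik}$ is
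$$\frac{\langle X_i-X_j,X_i-X_k\rangle}{2\|X_i-X_j\|\,\|X_i-X_k\|}=\frac14+o(1)\le\frac13.$$
The probability that both exceed $t$ is therefore at most $\mathbf P(W_{ij}+W_{ik}>2t\mid\boldsymbol X)\le q:=e^{-3t^2/4}$.

Let $K$ count the pairs $i<j$ with $W_{ij}>t$, and let $p=\bar\Phi(t)=e^{-t^2/2+o(L)}$. Conditionally on $\boldsymbol X$, we have $\mathbf EK\ge n^2p/4$ and $\mathbf EK^2\le(\mathbf EK)^2+\mathbf EK+n^3q$. By Cauchy–Schwarz and $n^2=\delta e^L/12$,
$$\frac1{\mathbf P(K>0\mid\boldsymbol X)}\le1+\frac4{n^2p}+\frac{16q}{np^2}=1+\frac{e^{-\varepsilon L/2+o(L)}}\delta+\frac{e^{-\varepsilon L/4+o(L)}}{\sqrt\delta}=1+\frac{o(1)}\delta.$$
It follows that
$$R_\rho(\kappa)\ge(1-o(1))\frac{\delta}{\delta+o(1)}-o(\delta).$$
Since $\delta\le1/4$, this eventually exceeds $\delta$. As $\varepsilon$ is arbitrary, (b) follows. For $\delta=1/4$ the bound tends to $1$ and $L\sim2\log n$, which proves (c). ∎

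### A.4 Proof of Proposition 1

Split $[n]$ into sets $I_1,I_2,I_3$, each of size at least $\lfloor n/3\rfloor$. Set $\sigma_a^2=3$ for $a\in I_1$ and $\sigma_a^2=1$ otherwise. Let $\theta_a=\kappa\sigma_ae_a$, where the $e_a$ are orthonormal and $\kappa^4=c\,d\log n$. Then $D_{ab}^2=\kappa^2v_{ab}$ for all $a\ne b$.

For $i\in I_1$, $j\in I_2$ and $k\in I_3$, the cycle $C=(j,i,k)$ has signal term $5\kappa^2$ in (8), and
$$Q(C)=-3\langle\xi_i,\xi_i'\rangle+\langle\xi_j,\sqrt3\xi_i'-\xi_j'\rangle+\Big[\sqrt3\langle\xi_i,\xi_k'\rangle+\langle\xi_k,\xi_j'-\xi_k'\rangle\Big].\tag{10}$$
Put $b_n=\sqrt{2d\log n}$. Uniformly in the indices, $N_{ab}=O_P(\kappa\sqrt{\log n})=o_P(b_n)$. By (5), the norms of $\xi_i$, $\xi_i'$, $\sqrt3\xi_i'-\xi_j'$ and $\xi_j'-\xi_k'$ are uniformly $1+o_P(1)$ times $\sqrt d$, $\sqrt d$, $2\sqrt d$ and $\sqrt{2d}$, respectively.

We choose the three indices in turn. Each step uses that the maximum of $|I_l|$ independent standard Gaussians is $(1+o_P(1))\sqrt{2\log n}$.

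1. The variables $-\langle\xi_i,\xi_i'\rangle/\|\xi_i'\|$, $i\in I_1$, are independent standard Gaussians. Choose $i$ to maximize them. The first term of (10) is then $(3+o_P(1))b_n$.

2. Given the noise on $I_1$, the same is true of $\langle\xi_j,\sqrt3\xi_i'-\xi_j'\rangle/\|\sqrt3\xi_i'-\xi_j'\|$, $j\in I_2$. The maximizing $j$ makes the second term $(2+o_P(1))b_n$.

3. Given the noise on $I_1\cup I_2$, the variables $g_k=\langle\xi_i,\xi_k'\rangle/\|\xi_i\|$ and $g_k'=\langle\xi_k,\xi_j'-\xi_k'\rangle/\|\xi_j'-\xi_k'\|$, $k\in I_3$, are independent standard Gaussians. The bracket in (10) equals $\sqrt d(\sqrt3g_k+\sqrt2g_k')+o_P(b_n)$ uniformly in $k$. Its maximum is $(\sqrt5+o_P(1))b_n$.

For the resulting cycle, $\Gamma(C)=\big(5\sqrt{c/2}-5-\sqrt5+o_P(1)\big)b_n$. This is negative with probability tending to one. ∎

## B Proofs of the technical lemmas

### B.1 Proof of Lemma 1

Let $a_l$ be the singular values of $H$. By rotation invariance, for $0<t<1/\|H\|_{\rm op}$,
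$$\log\mathbf Ee^{t\,g^\top Hg'}=-\frac12\sum_l\log(1-t^2a_l^2)\le\frac{t^2\|H\|_F^2}{2(1-t\|H\|_{\rm op})}.$$
The claim is the Chernoff bound for a sub-gamma variable with variance factor $\|H\|_F^2$ and scale $\|H\|_{\rm op}$ (Boucheron et al., 2013, Section 2.4). ∎

### B.2 Proof of Lemma 2

For $i\ne k$, the distance $F=\|X_i-X_k\|$ is a $\sqrt{v_{ik}}$-Lipschitz function of a standard Gaussian vector, and $\mathbf EF^2=m_{ik}^2$. The Gaussian Poincaré inequality gives $0\le m_{ik}-\mathbf EF\le\sqrt{v_{ik}}$. By Gaussian concentration, with probability at least $1-2e^{-L}$,
$$|F-m_{ik}|\le(\sqrt{2L}+1)\sqrt{v_{ik}}\le2\sqrt{Lv_{ik}}\le\epsilon\,m_{ik},\qquad\epsilon=\frac{2\sqrt L}{\sqrt{d+\kappa^2}}<1.$$
Here we used $L>3$ and $m_{ik}^2\ge(d+\kappa^2)v_{ik}$.

The bound holds for all pairs in both samples with probability at least $1-2n^2e^{-L}=1-\delta/6$. Taking minima over $k$ gives $|r_i-\bar r_i|\vee|r_i'-\bar r_i|\le\epsilon\bar r_i$. For any $j\ne i$,
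$$\epsilon\bar r_i\le\epsilon\, m_{ij}\le\epsilon D_{ij}\sqrt{1+d/\kappa^2}=\eta D_{ij}.\qquad∎$$

### B.3 Proof of Lemma 3

We may assume that $w=\sigma_i^2-\sigma_j^2>0$. Regularity then means that $k=\nu(i)$ differs from $j$. By the triangle inequality in $\mathbb R^{d+1}$,
$$\bar r_j\le m_{jk}\le D_{ij}+(D_{ik}^2+dv_{jk})^{1/2}=D_{ij}+(\bar r_i^2-dw)^{1/2}\le D_{ij}+\bar r_i-\frac{dw}{2\bar r_i}.$$
Since $\bar r_i\le m_{ij}$, this gives $dw\le2m_{ij}(D_{ij}+h_{ij})$. Since $w\le v_{ij}$, we also have $D_{ij}^2w/v_{ij}\le m_{ij}D_{ij}$. Adding the two inequalities yields $m_{ij}^2w/v_{ij}\le3m_{ij}(D_{ij}+h_{ij})$. Therefore
$$\sqrt{d+\kappa^2}\;w\le\frac{m_{ij}w}{\sqrt{v_{ij}}}\le3\sqrt{v_{ij}}\,(D_{ij}+h_{ij})\le\frac3\kappa D_{ij}(D_{ij}+h_{ij}).$$
By Cauchy–Schwarz and $\kappa^2\ge L$, we have $A\le\sqrt{3L}\sqrt{d+L}\le2\sqrt L\sqrt{d+\kappa^2}$. The claim follows. ∎

### B.4 Proof of Lemma 4

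Put $\varphi_{ij}=\min(\sigma_i,\sigma_j)/(\sigma_i+\sigma_j)\le1/2$, so that
$$\sigma_i\sigma_j=\min(\sigma_i^2,\sigma_j^2)+\varphi_{ij}|\sigma_i^2-\sigma_j^2|.\tag{11}$$

**Step 1: the event.** Let $q=n^2e^{-L}=\delta/12$. We require three families of inequalities.

(i) $G_{ij}\le A$ for all $i\ne j$, and $-G_{ii}\le A$ for all $i$. By (6), this fails with probability at most $q$.

(ii) $Q(C)\le Av_{ij}$ for every cycle $C=(i,j)$ of length two. Here $Q(C)=-\langle\sigma_i\xi_i-\sigma_j\xi_j,\sigma_i\xi_i'-\sigma_j\xi_j'\rangle$ has the law of $v_{ij}G_{11}$. So this fails with probability at most $q/2$.

(iii) For a sequence $P=(i_1,\dots,i_l)$ of $l\ge2$ distinct indices, let
$$\Sigma(P)=\sum_{s<l}G_{i_si_{s+1}}-\sum_{s\le l}G_{i_si_s}.$$
We require that each of the variables
$$\Sigma(P)+G_{i_li_1},\qquad\Sigma(P)+a\,\varphi_{\nu(i_1)i_1}G_{\nu(i_1)i_1}+b\,\varphi_{i_l\nu(i_l)}G_{i_l\nu(i_l)}\quad(a,b\in\{0,1\})$$
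be at most $lA$. We allow $a=1$ only if $\nu(i_1)\notin P$, and $b=1$ only if $\nu(i_l)\notin P$.

There are at most five such variables for each $P$. Their coefficient matrices are deterministic, because $\nu$ is. Each has $\|M\|_F^2\le2l$, since $\Sigma(P)$ contributes $2l-1$ and the additional entries contribute at most $1$. Each has absolute row and column sums at most $2$, so $\|M\|_{\rm op}\le2$. By (6) with $x=lL/2$, each variable exceeds $lA$ with probability at most $e^{-lL/2}$. Hence (iii) fails with probability at most
$$5\sum_{l\ge2}n^le^{-lL/2}=\frac{5q}{1-\sqrt q}\le7.5\,q.$$

All three families thus hold with probability at least $1-9q=1-3\delta/4$. We work on this event.

**Step 2: decomposition into level sets.** Cycles of length two are covered by (ii), so let $C$ have length at least three. For $u\ge0$, let $S_u$ be the set of its vertices with $\sigma_i^2>u$. Call an edge of $C$ *inner* if both endpoints lie in $S_u$, and *cut* if exactly one does. By (11), $Q(C)=\int_0^\infty Q_u\,du$, where
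$$Q_u=\sum_{(i,j)\text{ inner}}G_{ij}-\sum_{i\in S_u}G_{ii}+\sum_{(i,j)\text{ cut}}\varphi_{ij}G_{ij}.$$
Let $c_u$ be the number of regular cut edges. We claim that
$$Q_u\le A\,|S_u|+A\,c_u.\tag{12}$$

This is trivial if $S_u$ is empty. If $S_u$ is the whole cycle, it follows from the first variable in (iii). Otherwise $S_u$ splits into maximal arcs of $C$. Assign to each arc its vertices, its inner edges, and the two cut edges that enter and leave it. This partitions the terms of $Q_u$.

* Consider an arc $(i_1,\dots,i_l)$ with $l\ge2$. The outer endpoint of a cut edge has the smaller noise level. So the entering edge is exceptional only if it is $(\nu(i_1),i_1)$, and the leaving edge only if it is $(i_l,\nu(i_l))$. By (iii), the arc and its exceptional cut edges together contribute at most $lA$. By (i), each regular cut edge adds at most $A/2$.

* Consider an arc consisting of one vertex $i$. By (i), its total contribution is at most $2A$. The two neighbors of $i$ on $C$ are distinct, so at least one differs from $\nu(i)$. At least one of the two cut edges is therefore regular.

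In both cases, the arc contributes at most $A$ times the sum of its number of vertices and its number of regular cut edges. Summing over the arcs proves (12).

Finally, $\int_0^\infty|S_u|\,du=\sum_C\sigma_i^2$, and an edge $(i,j)$ is cut on an interval of levels of length $|\sigma_i^2-\sigma_j^2|$. Integrating (12) over $u$ proves the lemma. ∎
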